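# AN INTEGRAL TEST FOR RANDOMISED STOPPING WITH FEEDBACK

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Hobson and Zeng, an agent stops a process at a rate determined by the current payoff and by the true value of continuing under this same rule. They prove that the value exists and is unique for exponential Brownian motion, payoffs of linear growth and a discount rate above the drift. We determine how far these assumptions can be relaxed. We allow any one-dimensional diffusion with continuous, non-degenerate coefficients, killed at accessible endpoints, any non-zero continuous payoff $g\ge0$, and a class of ratio rules which includes their base rule and their continuous-time rule. The value exists and is unique if and only if two explicit integrals converge. Otherwise there is either no value or a continuum of values.

For exponential Brownian motion, with increasing fundamental solution $x^\theta$, the payoff $x^\theta\exp\{(\log^+x)^\alpha\}$ has exactly one value if $0<\alpha<1/2$, although its optimal stopping value is infinite. It has a continuum of values if $1/2\le\alpha<1$. We also find the exact ranges of the drift in which a call has one value, a continuum of values, or none.

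*Keywords:* Randomised stopping; stochastic choice; one-dimensional diffusion; integral test; bubbles

2020 Mathematics Subject Classification: Primary 60G40; Secondary 60J60, 34B40

## 1. Introduction

An agent who chooses noisily between stopping and continuing, and who knows that she will do so in future, faces a circular valuation problem. Her chance of stopping depends on the value of continuing, which depends in turn on her later chances of stopping. A model of such an agent makes a definite prediction only if exactly one valuation is consistent with the behaviour that it generates.

Hobson and Zeng [8] introduced a model of this kind, building on Strack and Viefers [12] and on the Poisson stopping problem of Dupuis and Wang [5]. In their base case the agent stops at each event of a Poisson process with probability $g/(g+G)$, where $g$ is the payoff and $G$ is her true continuation value. Their Theorem 3.1 gives existence and uniqueness of $G$ by a contraction argument. It requires exponential Brownian motion, a payoff of linear growth, and a discount rate $\beta$ greater than the drift $\mu$.

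Three questions remain from that paper. Its Section 2.1 asks what should replace linear growth for other diffusions, and how the boundaries should be treated. Its Section 3 sets aside the faster-growing solutions of the valuation equation as bubbles, without classifying them. Its Section 6.3 assumes existence and uniqueness for a continuous-time model with stopping rate $\eta g/G$.

For an optimising agent the corresponding questions are well understood. Lamberton and Zervos [9] characterise finiteness of the optimal value by comparing $g$ with the fundamental solutions of the diffusion. Poisson optimal stopping is treated for diffusions by Lempa [11], and for Hunt processes by Lange and Ralph [10], who assume that the payoff has a finite resolvent. These results do not cover the feedback problem. In recursive utility, Borovička and Stachurski [3] give exact conditions for existence and uniqueness, but for a different class of equations. Asadi and Littman [1] show that a Boltzmann choice rule can have several consistent values, because its one-step valuation is not a non-expansion. The multiplicity found below has another source, and occurs even for the rule $g/(g+G)$, whose one-step valuation is a non-expansion.

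Our main result, Theorem 3.1, is a necessary and sufficient condition for existence and uniqueness. It applies to the diffusions and ratio rules specified in Section 2. The condition is the convergence of one integral at each endpoint, and computing it requires only the solution of a linear equation. For the Poisson rules it does not depend on the arrival rate or on the shape of the rule. When it holds, the true value is the only solution of the valuation equation below an explicit order of growth. When it fails, either there is no value, or every sufficiently optimistic valuation at a given point is self-fulfilling.

One might expect the dividing line to be finiteness of the optimal stopping value. This is sufficient, but it is not necessary. For exponential Brownian motion the optimal value becomes infinite once $g(x)/x^\theta$ is unbounded at infinity. Along the scale $x^\theta\exp\{(\log x)^\alpha\}$, however, uniqueness survives until
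$$g(x)=x^\theta e^{\sqrt{\log x}},$$
and fails at that payoff. On the other hand, we construct examples showing that $O(x^\theta)$ is the best possible hypothesis on the size of $g$ alone. For a call under the base rule with Poisson rate $\lambda$, there is one value if $\mu\le\beta$, a continuum if $0<\mu-\beta\le(3-2\sqrt2)\lambda$, and none for larger drifts.

The tools are classical: Doob transforms, Feller's boundary test, asymptotic integration of second-order equations [6], and sub- and supersolutions [4]. The main step is Lemma A.5, which shows that the test at an endpoint prevents two small solutions from separating there. Sections 2 and 3 give the model and the theorem, Sections 4–6 give the examples, and the theorem is proved in the appendix.

## 2. Problem specification

Let $X$ be a diffusion on $J=(l,r)$, where $-\infty\le l<r\le\infty$, with generator $\mathcal Lu=\frac12a^2u''+bu'$. We assume that $a$ and $b$ are continuous and $a>0$. The process is killed at its exit time $\zeta\le\infty$ from $J$, and an agent who has not stopped before $\zeta$ receives nothing. The discount rate is $\beta>0$. The payoff $g:J\to[0,\infty)$ is continuous and not identically zero. No growth condition is imposed.

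Write $\mathcal A=\mathcal L-\beta$, and let $s$ and $m$ be the scale function and speed measure, so that $\mathcal L=\frac{d}{dm}\frac d{ds}$. We use the following standard facts [2, Chapter II]. The equation $\mathcal Au=0$ has positive fundamental solutions $\psi$ and $\phi$, with $\psi'>0>\phi'$, which we normalise by $\psi'\phi-\psi\phi'=s'$. If $T_y$ is the hitting time of $y$, then $\mathbb E^x[e^{-\beta T_y}]$ equals $\psi(x)/\psi(y)$ for $x\le y$ and $\phi(x)/\phi(y)$ for $x\ge y$. Also $\phi/\psi\to0$ at $r$ and $\psi/\phi\to0$ at $l$.

For $u\in C^2$ and $x_1\in J$, variation of constants gives
$$u(x)=\alpha_1\psi(x)+\alpha_2\phi(x)+\int_{x_1}^x\{\psi(x)\phi(y)-\phi(x)\psi(y)\}\,\mathcal Au(y)\,m(dy),\tag{1}$$
where $\alpha_1\psi+\alpha_2\phi$ has the same value and derivative as $u$ at $x_1$. The integral is non-negative if $\mathcal Au\ge0$ between $x_1$ and $x$.

We write $u\asymp v$ if $C^{-1}v\le u\le Cv$ for a constant $C$. The value of $C$ may change from line to line.

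### 2.1. The stopping rule

An agent whose continuation value is $G$ stops at rate $\Lambda(g(X_t)/G(X_t))$. Here $\Lambda:[0,\infty)\to[0,\infty)$ is continuous and $\Lambda(0)=0$. Put
$$\kappa(\rho)=(1-\rho)\Lambda(\rho),\qquad j(\rho)=\kappa(\rho)/\rho .$$
We assume the following throughout.

**Hypothesis 1.** *The function $j$ is $C^1$ on $(0,\infty)$ and, for some $\epsilon\in\{0,1\}$, we have $-j'(\rho)\asymp(1+\epsilon\rho)^{-2}$ on $(0,\infty)$.*

Since $j(1)=0$, the limit $\eta=j(0+)$ lies in $(0,\infty)$. Integrating $j'$ from $1$ gives $\Lambda(\rho)\asymp\rho/(1+\epsilon\rho)$. Hence $\kappa(\rho)\to-\infty$ as $\rho\to\infty$, and $\kappa$ attains a positive maximum $\kappa^*$ at some $\rho^*\in(0,1)$.

For $u>0$, and suppressing the dependence on $x$, define
$$F(u)=\Lambda(g/u)(u-g)=u\,\kappa(g/u),\qquad c_u=\frac{g^2}{u(u+\epsilon g)} .$$
Since $F(u)=g\,j(g/u)$, integration of $j'$ also gives
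$$\frac{\eta g-F(u)}u\asymp c_u,\qquad \frac{g\,\Lambda(g/u)}u\asymp c_u,\qquad \frac{F(u_2)-F(u_1)}{u_2-u_1}\asymp\frac{g^2}{(u_1+\epsilon g)(u_2+\epsilon g)} .\tag{2}$$
Fix a constant $C_0\ge1$, depending only on $\Lambda$, which is valid in all three comparisons. Note that $F$ is non-decreasing in $u$, and $F(u)\le\min\{\eta g,\kappa^*u\}$.

### 2.2. The base cases

Suppose opportunities arrive at Poisson rate $\lambda$ and are taken with probability $g/(g+\xi G)$, where $\xi>0$. Then
$$\Lambda(\rho)=\frac{\lambda\rho}{\rho+\xi},\qquad -j'(\rho)=\frac{\lambda(1+\xi)}{(\rho+\xi)^2},\qquad \epsilon=1,\qquad \kappa^*=\frac{\lambda}{(\sqrt\xi+\sqrt{1+\xi})^2}.\tag{3}$$
The base rule of [8] is $\xi=1$. The Lipschitz hypothesis of that paper holds only for $\xi\le1$, whereas its continuous-time limit takes $\xi\to\infty$. The limiting rule is
$$\Lambda(\rho)=\eta\rho,\qquad -j'=\eta,\qquad\epsilon=0,\qquad\kappa^*=\eta/4.\tag{4}$$

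More generally, let $\Lambda=\lambda\Gamma$, where $\Gamma:[0,\infty)\to[0,1]$ is $C^2$ and concave, $\Gamma(0)=0$, $\Gamma'>0$, and $\Gamma'(\rho)=O(\rho^{-2})$ at infinity. Then $-j'/\lambda=(\Gamma-\rho\Gamma')/\rho^2+\Gamma'$, so Hypothesis 1 holds with $\epsilon=1$. Examples are $\Gamma(\rho)=1-e^{-\rho}$ and $\Gamma(\rho)=\frac2\pi\arctan\rho$. We do not consider rules based on the difference $g-G$.

## 3. The integral test

We distinguish two formulations, as in [8], but drop the growth conditions. Write $\Lambda_G=\Lambda(g/G)$.

**Problem 1.** (Stopping time formulation.) *Find a continuous $G:J\to(0,\infty)$ such that*
$$G(x)=\mathbb E^x\left[\int_0^\zeta e^{-\beta t-\int_0^t\Lambda_G(X_v)dv}\,\Lambda_G(X_t)\,g(X_t)\,dt\right],\qquad x\in J.\tag{5}$$

**Problem 2.** (Differential equation formulation.) *Find a $C^2$ function $G:J\to(0,\infty)$ such that*
$$\mathcal AG=F(G).\tag{6}$$

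The right-hand side of (5) is the expected discounted payoff from stopping at rate $\Lambda_G$. We call a solution of Problem 1 a *value*, and reserve the word *solution* for Problem 2. Every value is a solution (Lemma A.3). A solution which is not a value is a *bubble*. A positive $C^2$ function $H$ is a *supersolution* if $\mathcal AH\le F(H)$, and a *subsolution* if the reverse inequality holds.

Fix $x_0\in J$, and let $A$ solve the linear problem
$$\mathcal LA-\beta A=g,\qquad A(x_0)=1,\qquad A'(x_0)=0.\tag{7}$$
In the representation (1) of $A$ at $x_0$, both coefficients are positive. Hence $A\ge C^{-1}(\psi+\phi)$. Define
$$I_r=\int_{x_0}^r\frac{g(x)^2A(x)}{A(x)+\epsilon g(x)}\left(\int_x^r\frac{ds}{A^2}\right)m(dx),\qquad I_l=\int_l^{x_0}\frac{g(x)^2A(x)}{A(x)+\epsilon g(x)}\left(\int_l^x\frac{ds}{A^2}\right)m(dx).$$
Changing $x_0$ alters $A$ by a combination of $\psi$ and $\phi$. It therefore affects neither the order of $A$ nor the convergence of these integrals.

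**Theorem 3.1.** *Under the assumptions of Section 2, there is exactly one value if and only if $I_l+I_r<\infty$. More precisely:*

(i) *Suppose $I_l+I_r<\infty$. Then there is a unique value. It is the least solution of (6), and the only solution which is $o(A)$ at both endpoints. Every other solution is a bubble, and satisfies $G\asymp A$ near at least one endpoint.*

(ii) *Suppose $I_l+I_r=\infty$. Then either (6) has no solution, so that there is no value, or there is a least value $G_*$. In the second case, for every $x\in J$ and every $E\ge G_*(x)$ there is a value with $G(x)=E$.*

The next result helps to decide between the alternatives in (ii). It and the theorem are proved in Appendix A.

**Proposition 3.2.**

(a) *Every solution satisfies $G\le CA$ for some constant $C$.*

(b) *If $I_r<\infty$, then there is a supersolution $H\asymp A$ on a neighbourhood of $r$. The same holds at $l$.*

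(c) *If each endpoint has a neighbourhood carrying a supersolution, then a value exists.*

The usual conditions for an optimising agent imply the test. Let $w(x)=\sup_\tau\mathbb E^x[e^{-\beta\tau}g(X_\tau);\tau<\zeta]$.

**Corollary 3.3.** *If $g=O(\psi)$ near $r$ then $I_r<\infty$, and if $g=O(\phi)$ near $l$ then $I_l<\infty$. In particular, there is exactly one value whenever $w(x_0)<\infty$. If $\epsilon=1$, there is also exactly one value whenever $\mathbb E^{x_0}\int_0^\zeta e^{-\beta t}g(X_t)dt<\infty$.*

*Proof.* We argue at $r$. Put $W=(\psi A'-\psi'A)/s'$. Then $dW=\psi g\,dm$ and $W\,ds/A^2=-d(\psi/A)$. If $g\le C\psi$ on $[x_0,r)$, Tonelli's theorem gives
$$I_r\le C\int_{x_0}^r\{W-W(x_0)\}\frac{ds}{A^2}\le C\left(\psi(x_0)+|W(x_0)|\int_{x_0}^r\frac{ds}{A^2}\right).$$
This is finite because $\int_x^rds/\psi^2=\phi(x)/\psi(x)$. Stopping at $T_y$ shows that $g(y)\le w(x_0)\psi(y)/\psi(x_0)$ for $y\ge x_0$, which gives the assertion about $w$.

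Finally, a finite resolvent implies $\int_{x_0}^r\phi g\,dm<\infty$. Then $A\asymp\psi$ near $r$ by (1). If $\epsilon=1$, the integrand in $I_r$ is therefore at most $Cg\phi$. $\square$

## 4. The growth threshold for exponential Brownian motion

In this section and the next, $J=(0,\infty)$, $dX_t=\mu X_tdt+\sigma X_tdW_t$ with $\sigma>0$ and arbitrary $\mu$, and $g$ is continuous on $[0,\infty)$. Let
$$Q(p)=\tfrac12\sigma^2p(p-1)+\mu p-\beta .$$
Denote the roots of $Q$ by $\theta>0>\theta_2$, and put $\nu=\theta-\theta_2$. Let $\theta^*>\theta$ be the positive root of $Q(p)=\kappa^*$. Up to constants, $\psi=x^\theta$ and $\phi=x^{\theta_2}$. The test at $0$ always holds, by Corollary 3.3.

For a function $H$, write $\hat H(y)=e^{-\theta y}H(e^y)$. Then
$$\widehat{\mathcal AH}=\tfrac12\sigma^2(\hat H''+\nu\hat H').\tag{8}$$

### 4.1. The test in explicit form

**Lemma 4.1.**

(a) *A supersolution $H$ near infinity satisfies $\limsup_{x\to\infty}xH'(x)/H(x)\le\theta^*$.*

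(b) *There is a constant $\rho_1$ such that no solution satisfies $g\ge\rho_1G$ throughout an interval $[x,ex]$.*

*Proof.* As a function of $y=\log x$, the quantity $z=xH'/H$ satisfies $\frac12\sigma^2z'\le\kappa^*-Q(z)$. For each $\delta>0$ the right-hand side is negative and bounded away from zero on $\{z\ge\theta^*+\delta\}$. This gives (a).

The first Dirichlet eigenvalue of $-\mathcal A$ on $[x,ex]$ does not depend on $x$. Choose $\rho_1$ so that $-\kappa$ exceeds this eigenvalue on $[\rho_1,\infty)$. If $g\ge\rho_1G$ on the interval, Sturm's comparison theorem applied to $\mathcal AG=\kappa(g/G)G$ forces $G$ to have a zero. This gives (b). $\square$

**Theorem 4.2.** *Let $M(y)=1+\int_0^y\hat g(t)\,dt$. There is exactly one value if and only if*
$$S:=\int_0^\infty\frac{(M'/M)^2}{1+\epsilon M'/M}\,dy<\infty.\tag{9}$$
*Whether or not $S$ is finite, every solution satisfies $\hat G\le CM$ on $[0,\infty)$.*

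*Proof.* Take $x_0=1$. By (7) and (8), on $[0,\infty)$ we have
$$\hat A(y)\asymp Z(y):=1+\int_0^y(1-e^{-\nu(y-t)})\hat g(t)\,dt .$$
The function $Z$ is non-decreasing, and
$$Z(y)\le M(y)\le(1-e^{-\nu})^{-1}Z(y+1).\tag{10}$$
The last assertion of the theorem now follows from Proposition 3.2(a). Substituting the scale and speed of $X$ gives
$$I_\infty\asymp\int_0^\infty\frac{\hat g(y)^2}{Z(y)\{Z(y)+\epsilon\hat g(y)\}}\left(\int_y^\infty e^{-\nu(t-y)}\frac{Z(y)^2}{Z(t)^2}\,dt\right)dy .$$
Suppose that
$$\sup_{y\ge0}Z(y+1)/Z(y)<\infty.\tag{11}$$
Then $Z\asymp M$ and the inner integral is of order one, so $I_\infty\asymp S$. It is therefore enough to show that finiteness of either integral implies (11).

If $I_\infty<\infty$, apply Lemma 4.1(a) to the supersolution of Proposition 3.2(b). This gives (11). If $S<\infty$, use the inequality $t\le1+2t^2/(1+\epsilon t)$ for $t\ge0$ to obtain $\log M(y+1)-\log M(y)\le1+2S$. Then, by (10), $Z(y+1)\le M(y+1)\le CM(y-1)\le CZ(y)$ for $y\ge1$. $\square$

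### 4.2. Regular payoffs

**Theorem 4.3.** *Let $g(x)=x^\theta\exp\{(\log^+x)^\alpha\}$ with $0<\alpha<1$. Then $w\equiv\infty$. There is exactly one value if $\alpha<1/2$, and there is a continuum of values if $\alpha\ge1/2$.*

*Proof.* Stopping at high levels shows that $w\equiv\infty$. We have $M(y)\sim\alpha^{-1}y^{1-\alpha}e^{y^\alpha}$, so $M'/M\sim\alpha y^{\alpha-1}$. Hence $S<\infty$ exactly when $\alpha<1/2$.

For $H=2g$, equation (8) gives $\mathcal AH/H\to0$ at infinity, whereas $F(H)/H=\kappa(1/2)>0$. Thus $H$ is a supersolution near infinity. By Proposition 3.2(b) at $0$ and Proposition 3.2(c), a value exists for every $\alpha\in(0,1)$. Now apply Theorem 3.1. $\square$

### 4.3. Irregular payoffs

Every payoff which is $O(x^\theta)$ at infinity has exactly one value. No larger bound has this property.

**Theorem 4.4.** *Let $\omega:(0,\infty)\to(0,\infty)$ satisfy $\omega(x)\to\infty$ as $x\to\infty$. Among the continuous payoffs with $g(0)=0$ and $g(x)\le x^\theta\omega(x)$, there is one with a continuum of values and one with no value.*

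*Proof.* Let $\chi:\mathbb R\to[0,1]$ be continuous, supported in $[0,3]$ and equal to $1$ on $[1,2]$. We choose points $y_1\ge0$ and $y_{n+1}\ge y_n+3$ below.

*A continuum of values.* Put $\rho(y)=\frac12\sum_n\chi(y-y_n)$. Let $u$ solve the linear equation
$$\tfrac12\sigma^2(u''+\nu u')=\kappa(\rho)u,\qquad u=1\text{ on }(-\infty,0].\tag{12}$$
Since $\kappa(\rho)\ge0$, the function $u$ is positive and non-decreasing. Define $g$ and $G$ by $\hat g=\rho u$ and $\hat G=u$. Then $G$ solves (6), so a value exists by Proposition 3.2(c).

The function $z=u'/u\ge0$ satisfies $z'+\nu z\le2\kappa(\rho)/\sigma^2$ and $z(0)=0$. Hence $z$ is bounded, and
$$\log u(y)\le\frac{6n\kappa^*}{\nu\sigma^2}\qquad\text{for }y\le y_n+3 .$$
This bound does not depend on the positions of the points. We may therefore take them so large that $\hat g(y)\le\omega(e^y)$ everywhere.

Since $\kappa(\rho)\ge j(1/2)\rho$, integrating (12) gives $M\le C(u'+\nu u)\le Cu$. Thus $M'/M\ge\rho/C$, and $S=\infty$. Theorem 3.1(ii) gives a continuum of values.

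*No value.* Put $\hat g(y)=\sum_nn!\,\chi(y-y_n)$, again with the points so large that $\hat g(y)\le\omega(e^y)$. Any solution satisfies $\hat G(y_n)\le CM(y_n)\le C(n-1)!$. By Lemma 4.1(a), $\hat G\le C(n-1)!$ on the whole of $[y_n,y_n+3]$. Therefore $\hat g/\hat G\ge n/C$ on $[y_n+1,y_n+2]$, which contradicts Lemma 4.1(b) for large $n$. $\square$

### 4.4. Discussion

By Theorems 4.3 and 4.4, a payoff with a unique value can dominate one with many values and one with none. So an upper bound on the payoff cannot characterise well-posedness.

The square in (9) has the following informal explanation. An optimistic agent whose valuation is of order $x^\theta M$ stops at a rate of order $M'/M$, when this is small. On stopping she collects a fraction of her valuation which is also of order $M'/M$. Her valuation is thus paid out at a rate of order $(M'/M)^2$. If this rate is integrable, some of the valuation is never paid, and it is a bubble. Otherwise all of it is paid, and her optimism is justified. For a discussion of bubbles in the related setting of recursive utility, see Herdegen, Hobson and Jerome [7].

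## 5. Call payoffs

We now determine how far the restriction $\mu<\beta$ can be relaxed in the main example of [8].

**Theorem 5.1.** *Let $X$ be exponential Brownian motion and $g(x)=(x-K)^+$, where $K\ge0$.*

(a) *If $\mu\le\beta$, there is exactly one value.*

(b) *If $\beta<\mu\le\beta+\kappa^*$, there is a continuum of values. Each has at most linear growth and satisfies $G(0+)=0$.*

(c) *If $\mu>\beta+\kappa^*$, there is no value.*

*Proof.* Since $Q(1)=\mu-\beta$, the three cases are $1\le\theta$, $\theta<1\le\theta^*$ and $\theta^*<1$. Part (a) follows from Corollary 3.3. In case (c), Lemma 4.1(a) shows that any solution has $g/G\to\infty$, contrary to Lemma 4.1(b).

In case (b), $M'/M\to1-\theta>0$, so $S=\infty$. Put $H(x)=1+x/\rho^*$. Then
$$\mathcal AH=(\mu-\beta)x/\rho^*-\beta\le\kappa^*H-\kappa^*-\beta .$$
As $g/H=\rho^*+O(1/x)$ and $\kappa'(\rho^*)=0$, we have $F(H)=\kappa^*H-o(1)$. So $H$ is a supersolution near infinity. Proposition 3.2 and Theorem 3.1(ii) give a continuum of values.

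Each value is $O(x^\theta M(\log x))=O(x)$ at infinity. For $x<\delta$, the strong Markov property in (5) gives $G(x)\le\sup_{[0,\delta]}g+(x/\delta)^\theta G(\delta)$. Hence $G(0+)=0$. $\square$

The width of the window in (b) is $(3-2\sqrt2)\lambda$ for the base rule and $\eta/4$ for the continuous rule. Throughout it, the side conditions used in [8], linear growth and $G(0)=0$, fail to select a value.

When $K=0$, some of these values can be checked by hand. If $\rho\in(0,1)$ solves $\kappa(\rho)=\mu-\beta$, the valuation $x/\rho$ produces the constant stopping rate $\Lambda(\rho)$. This rate earns $x\Lambda(\rho)/\{\Lambda(\rho)-\mu+\beta\}=x/\rho$. In the interior of the window there are at least two such roots.

## 6. Poisson stopping and continuous stopping

Theorem 3.1 supplies the existence and uniqueness assumed in [8, Section 6.3]. Indeed, if $\mu<\beta$ and $g$ has linear growth, then $\theta>1$ and Corollary 3.3 applies. The value is bounded by $w$ and so has linear growth. Conversely, a solution of linear growth is $o(A)$ at both endpoints, and so is the value.

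In general the test for $\epsilon=0$ is strictly stronger than the test for $\epsilon=1$. The continuous model can therefore break down even though every one of its Poisson approximations is well posed.

**Example 6.1.** Let $X$ be standard Brownian motion on $(0,\infty)$, killed at $0$, and let $g(x)=x^{-p}$ with $1\le p<2$. The test at infinity holds by Corollary 3.3. Near $0$ we have $\psi\asymp x$ and $\phi\asymp1$, so $A\asymp1$ by (1).

For $\epsilon=1$, the integrand of $I_l$ is of order $x^{1-p}$. Thus every rule (3) has exactly one value.

Under the rule (4), a solution would be bounded near $0$, by Proposition 3.2(a). It would then satisfy
$$\tfrac12G''=\beta G+\eta g-\eta g^2/G\le-C^{-1}x^{-2p}$$
near $0$. Integrating twice gives $G(0+)=-\infty$. So the continuous model has no value for any $\eta>0$.

## Appendix A. Proofs of Theorem 3.1 and Proposition 3.2

After two lemmas on linear equations, we show the following.

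- A solution is a bubble exactly when it passes, at some endpoint, the test with $A$ replaced by that solution (Lemma A.3).
- This can happen only if $A$ passes the test at the same endpoint (Lemma A.4).
- If $A$ passes the test and two solutions separate at that endpoint, then the larger is a bubble (Lemma A.5).
- If a supersolution exists, then there is a least solution, and it is a value (Lemmas A.6 and A.7).

Statements made at $r$ have mirror images at $l$, which we use without comment.

For a positive $C^2$ function $H$, put
$$V_H=\frac{\mathcal AH}H,\qquad ds_H=\frac{ds}{H^2},\qquad dm_H=H^2dm,\qquad \mathcal L^H=\frac d{dm_H}\frac d{ds_H},\qquad k_H(x)=\int_x^rds_H .$$
For positive $u\in C^2$ we have the Doob transform identity
$$\mathcal L^H(u/H)=(V_u-V_H)\,u/H.\tag{13}$$
Define $I_r(H)=\int_{x_0}^rc_Hk_H\,dm_H$, with the convention that $I_r(H)=\infty$ whenever $k_H=\infty$. Define $I_l(H)$ symmetrically. Then $I_r=I_r(A)$. Finiteness of $I_r(H)$ depends only on the order of $H$ near $r$.

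**Lemma A.1.** *Let $D$ be $C^2$ on a subinterval of $J$, with $\mathcal AD\ge0$ wherever $D>0$, and suppose $D(x_1)>0$. Then, for some $\delta>0$, either $D\ge\delta\psi$ to the right of $x_1$ or $D\ge\delta\phi$ to the left of $x_1$. The first alternative holds if $(D/\psi)'(x_1)\ge0$.*

*Proof.* Apply (1) to $D$. At least one of $\alpha_1,\alpha_2$ is positive. If $(D/\psi)'(x_1)\ge0$ then $\alpha_2\le0$, and so $\alpha_1>0$.

Suppose $\alpha_1>0$. To the right of $x_1$ we have $\alpha_1\psi+\alpha_2\phi\ge\delta\psi$, where $\delta=\min\{\alpha_1,D(x_1)/\psi(x_1)\}$. By (1), $D\ge\delta\psi$ up to the first zero of $D$ beyond $x_1$, so there is no such zero. The case $\alpha_2>0$ is symmetric. $\square$

Since $F$ is non-decreasing, the lemma applies to a subsolution minus a supersolution. In particular, the comparison principle holds on compact intervals.

The next lemma collects standard facts of asymptotic integration; compare [6, Chapter XI].

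**Lemma A.2.** *Let $H$ be a positive $C^2$ function with $k_H<\infty$. Let $f\ge0$ be continuous with $\int^rfk_H\,dm_H<\infty$, and let $v\ge0$ be $C^2$ near $r$.*

(a) *Near $r$ there is a function $U\ge0$ with $\mathcal L^HU=-f$ and $U(r-)=0$.*

(b) *If $\mathcal L^Hv\le fv$, then $v$ is bounded near $r$.*

(c) *If $v$ is bounded and $\mathcal L^Hv\ge-f$, then $v(r-)$ exists.*

(d) *If $\mathcal L^Hv\ge-fv$ and $v(r-)=0$, then $v=O(k_H)$ near $r$.*

*Proof.* Use the coordinate $z=k_H(x)$, in which $r$ corresponds to $0$, and let primes denote $z$-derivatives. Put $n=dm_H/ds_H$ and $p=fn$, so that $\mathcal L^Hv=v''/n$. Choose $z_1$ so small that $\int_0^{z_1}tp(t)\,dt\le\frac12$.

(a) Take $U(z)=\int_0^{z_1}(z\wedge t)p(t)\,dt$.

(b) Taylor's formula at $z_1$ gives $v(z)\le C+\int_z^{z_1}tp(t)v(t)\,dt$. Hence the maximum of $v$ over $[z,z_1]$ is at most $2C$.

(c) The function $v-U$ is bounded and convex, so it has a limit at $0$.

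(d) Let $U_v(z)=\int_0^{z_1}(z\wedge t)p(t)v(t)\,dt$. Then $v-U_v$ is convex and tends to zero at $0$, so
$$v(z)\le zv(z_1)/z_1+U_v(z).$$
For $\delta>0$ put $N_\delta=\sup_{(0,z_1]}v(z)/(z+\delta)$, which is finite. The inequality $(z\wedge t)(t+\delta)\le t(z+\delta)$ gives $N_\delta\le v(z_1)/z_1+N_\delta/2$. Letting $\delta\downarrow0$ yields $v(z)\le2zv(z_1)/z_1$. $\square$

From now on, $J_n=[l_n,r_n]$ is an increasing sequence of compact intervals which contain $x_0$ in their interiors and whose interiors exhaust $J$. We repeatedly take monotone limits of solutions of differential equations. These limits are again solutions provided the sequence is locally bounded and, in the case of (6), locally bounded away from zero. This follows by dominated convergence in the integral form of the Dirichlet problem on a compact interval.

**Lemma A.3.** *Every value is a solution. For a solution $G$, put $\gamma=g\Lambda_G/G$. Then the following are equivalent:*

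(a) *$G$ is a bubble;*

(b) *there is a $C^2$ function $f:J\to(0,1]$ with $\mathcal L^Gf=\gamma f$;*

(c) *$I_l(G)<\infty$ or $I_r(G)<\infty$.*

*Proof.* Let $G$ be positive and continuous, and let $R$ be the right-hand side of (5). By the Feynman–Kac formula, $R$ is the increasing limit of the solutions on $J_n$, with zero boundary values, of
$$(\mathcal A-\Lambda_G)u=-\Lambda_Gg.\tag{14}$$
If $G$ is a value, then $R=G$ is locally bounded and so solves (14). This is (6).

Now let $G$ be a solution, so that it solves (14). By the maximum principle, $R$ is the least non-negative solution of (14). Therefore $G\ne R$ if and only if $(\mathcal A-\Lambda_G)B=0$ has a non-zero solution with $0\le B\le G$. Such a $B$ is positive, by uniqueness for the initial value problem. Since $\Lambda_G-V_G=\gamma$, the substitution $f=B/G$ in (13) shows that (a) and (b) are equivalent.

The equivalence of (b) and (c) is Feller's test. Assume (b). The function $f$ is convex in the coordinate $s_G$, and is not constant because $\gamma\not\equiv0$. Suppose $f'(x_1)>0$ at some point; the other case gives the conclusion at $l$. Boundedness and convexity force $k_G<\infty$, and Taylor's formula gives
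$$1\ge f(r-)-f(x_1)\ge f(x_1)\int_{x_1}^r\gamma k_G\,dm_G .$$
As $\gamma\asymp c_G$ by (2), we have $I_r(G)<\infty$.

Conversely, suppose $I_r(G)<\infty$. Let $f_n$ solve $\mathcal L^Gf_n=\gamma f_n$ with $f_n(l_n)>0$ and $f_n'(l_n)=0$. It is positive and non-decreasing on $[l_n,r)$, and we rescale it so that $f_n(x_0)=1$. These functions belong to a two-dimensional space and are uniformly bounded on $[l_1,x_0]$. A subsequence therefore converges to a positive, non-decreasing solution $f$ on $J$. By Lemma A.2(b), $f$ is bounded, and a multiple of it satisfies (b). $\square$

Let $G$ be a solution. Then $\mathcal A(\eta A-G)\ge0$. By (1), for sufficiently large $N$ the function $H=\eta A+N(\psi+\phi)$ satisfies
$$G<H,\qquad H\asymp A,\qquad\mathcal AH=\eta g.\tag{15}$$
This proves Proposition 3.2(a). The same bound holds for solutions on a subinterval. By (2) and (15),
$$V_H-V_G\le\frac{\eta g-F(G)}G\le C_0c_G.\tag{16}$$

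**Lemma A.4.** *If $G$ is a solution and $I_r(G)<\infty$, then $G\asymp A$ near $r$. In particular $I_r<\infty$.*

*Proof.* Take $H$ as in (15), and let $v=H/G>1$. By (13) and (16), $\mathcal L^Gv\le C_0c_Gv$. Lemma A.2(b) shows that $v$ is bounded near $r$. $\square$

**Lemma A.5.** *Suppose $I_r<\infty$.*

(a) *Every solution satisfies either $G\asymp A$ or $G=o(A)$ near $r$. In the first case it is a bubble.*

(b) *If $G_1$ and $G_2$ are solutions with $G_2-G_1\ge\delta\psi$ near $r$ for some $\delta>0$, then $G_2\asymp A$ near $r$.*

*Proof.* (a) Take $H$ as in (15), and let $v=G/H\in(0,1)$. By (13) and (16),
$$\mathcal L^H(v^2)\ge2v\,\mathcal L^Hv\ge-2C_0c_Gv^2\ge-2C_0c_H .$$
The last step holds because $u^2c_u$ is non-decreasing in $u$. Since $I_r(H)<\infty$, Lemma A.2(c) shows that $v$ has a limit at $r$. If the limit is zero, then $G=o(A)$. If it is positive, then $G\asymp A$, so $I_r(G)<\infty$ and $G$ is a bubble by Lemma A.3.

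(b) Suppose instead that $G_2=o(A)$. Take $H$ as in (15) for $G_2$, and put
$$P=H-G_2,\qquad D=G_2-G_1 .$$
Then $P/H\to1$, $G_1/P\to0$ and $D/P\to0$ at $r$. We work close enough to $r$ that $D\ge\delta\psi$, $P\ge H/2$ and $C_0^2G_1\le P/2$. By (2),
$$V_P=\frac{\eta g-F(G_2)}P\le\frac{C_0g^2}{P(G_2+\epsilon g)},\qquad V_D\ge\frac{g^2}{C_0(G_1+\epsilon g)(G_2+\epsilon g)}\ge0 .$$
Hence $V_P\le V_D$ at every point where $C_0^2(G_1+\epsilon g)\le P$. At any other point $C_0^2\epsilon g>P/2\ge H/4$, so that $\epsilon=1$ and $H\le4C_0^2g$. At such a point
$$V_P\le\frac{2C_0g}H\le2C_0(1+4C_0^2)\,c_H .$$
In both cases $V_D-V_P\ge-Cc_P$, because $c_H\asymp c_P$.

By (13), the function $v=D/P$ therefore satisfies $\mathcal L^Pv\ge-Cc_Pv$, and $v(r-)=0$. Since $P\asymp A$, we have $I_r(P)<\infty$. Lemma A.2(d) now gives $\delta\psi\le D\le CPk_P$ near $r$. It follows that
$$\int^r\frac{ds}{\psi^2}\ge C^{-1}\int^r\frac{ds_P}{k_P^2}=C^{-1}\int_{0+}\frac{dz}{z^2}=\infty .$$
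This contradicts $\int_x^rds/\psi^2=\phi(x)/\psi(x)$. $\square$

We use the following classical theorem [4, Chapter I]. If $H_1\le H_2$ are a subsolution and a supersolution on a compact interval, then the Dirichlet problem with boundary data between them has a solution between them. It applies here because, in natural scale, (6) has the form $u''=h(x,u)$ with $h$ continuous for $u>0$.

**Lemma A.6.** *If there is a supersolution on $J$, then there is a solution $G_*$ which lies below every supersolution on $J$.*

*Proof.* Choose a non-zero continuous $f\ge0$ with compact support in $\{g>0\}$, and put
$$u(x)=\mathbb E^x\int_0^\zeta e^{-(\beta+\kappa^*)t}f(X_t)\,dt .$$
Then $u>0$ and $\mathcal Au=\kappa^*u-f$. Since $u$ is at most the $\beta$-resolvent of $f$, it is $O(\phi)$ near $r$ and $O(\psi)$ near $l$.

We claim that $\delta u$ is a subsolution for small $\delta>0$. Outside the support of $f$ we have $\mathcal A(\delta u)=\kappa^*\delta u\ge F(\delta u)$. On the support, for small $\delta$ we have $\delta u\le g/2$ and, since $j(2)<0$,
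$$F(\delta u)\le j(2)g\le-\delta f\le\mathcal A(\delta u).$$

Let $H$ be any supersolution on $J$. Neither alternative of Lemma A.1 is possible for $\delta u-H$, so $\delta u\le H$. Let $G_n$ solve (6) on $J_n$ with the boundary values of $\delta u$. By comparison, $G_n$ does not depend on $H$, and $\delta u\le G_n\le G_{n+1}\le H$ on $J_n$. The limit $G_*$ has the required properties. $\square$

**Lemma A.7.** *The solution $G_*$ of Lemma A.6 is a value.*

*Proof.* Write $G=G_*$, and suppose that it is a bubble. Take $f$ from Lemma A.3(b). Put $q=1+2C_0^2$ and $D=Gf^q/2$, so that $0<D\le G/2$.

Since $\mathcal L^G(f^q)\ge q\gamma f^q$ and $V_G=\Lambda_G-\gamma\ge-\gamma$, equations (13) and (2) give
$$\mathcal AD\ge(q-1)\gamma D\ge2C_0c_GD .$$
On the other hand, (2) and the inequality $G-D\ge G/2$ give $F(G)-F(G-D)\le2C_0c_GD$. Hence
$$\mathcal A(G-D)=F(G)-\mathcal AD\le F(G-D).$$
So $G-D$ is a supersolution strictly below $G_*$, a contradiction. $\square$

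*Proof of Proposition 3.2.* Part (a) was proved in (15).

For (b), let $H=\eta A$. Take $U$ from Lemma A.2(a) with $f=c_H$, and put $v=\frac12+2C_0U$. Near $r$ we have $\frac12\le v\le1$, and so
$$\mathcal A(Hv)=\eta gv-2C_0Hc_H\le\eta g-\frac{C_0g^2}{Hv+\epsilon g}\le F(Hv).$$
Thus $Hv\asymp A$ is a supersolution there.

For (c), let $H$ be a positive $C^2$ function on $J$ which agrees with the given supersolutions near the endpoints. Then $f=(\mathcal AH-F(H))^+$ is continuous and has compact support. Its $\beta$-resolvent $u$ is non-negative and satisfies $\mathcal Au=-f$. Therefore
$$\mathcal A(H+u)\le F(H)\le F(H+u).$$
Lemmas A.6 and A.7 now give a value. $\square$

*Proof of Theorem 3.1.* (i) By Proposition 3.2(b) and (c) there is a value, and hence a solution. By Lemmas A.6 and A.7, there is a least solution $G_*$, and it is a value. By Lemma A.5(a), it is $o(A)$ at both endpoints.

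Let $G$ be any other solution. Then $G-G_*$ is positive somewhere. By Lemma A.1, it is at least $\delta\psi$ near $r$ or at least $\delta\phi$ near $l$. By Lemma A.5, $G\asymp A$ near that endpoint, and $G$ is a bubble.

(ii) By symmetry, assume $I_r=\infty$. If a solution exists, then the least solution $G_*$ exists and is the least value. Since $x_0$ is arbitrary, it suffices to construct a value with $G(x_0)=E$ for each $E>G_*(x_0)$.

Put $d=\{E-G_*(x_0)\}/\psi(x_0)$. Then $G_*+d\psi$ is a supersolution. Solve (6) on $[l_n,x_0]$ with boundary values $G_*(l_n)$ and $E$. These solutions lie between $G_*$ and $G_*+d\psi$, and they increase with $n$ by comparison. Their limit $G$ solves (6) on $(l,x_0]$ and satisfies
$$G_*\le G\le G_*+d\psi,\qquad G(x_0)=E.\tag{17}$$

For $D=G-G_*$, the ratio $D/\psi$ is maximised at $x_0$, so $(D/\psi)'(x_0)\ge0$. Continue $G$ to the right by solving the initial value problem. By Lemma A.1 it remains above $G_*$, and by (15) it is locally bounded. It therefore extends to a solution on $J$.

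It remains to show that $G$ is a value. As $I_r=\infty$, Lemma A.4 gives $I_r(G)=\infty$. Suppose that $I_l(G)<\infty$. Then Lemma A.4 gives $G\asymp A\ge C^{-1}\phi$ near $l$. Since $\psi=o(\phi)$ there, (17) implies $G_*\asymp G$ near $l$, so that $I_l(G_*)<\infty$. By Lemma A.3 this is impossible, because $G_*$ is a value. Hence $I_l(G)=I_r(G)=\infty$, and Lemma A.3 shows that $G$ is a value. $\square$
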